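# Residual Outliers Are Provably Necessary in Pre-Norm Transformers: Evidence from Averaging and Anchoring Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

Pre-norm Transformers routinely carry residual states that are orders of magnitude larger than their inputs. These *outliers* are known as massive activations or residual sinks. Does training merely happen to produce them, or do some computations require them? We prove that some computations do. Fix any depth, width and number of heads, and leave the weights unrestricted. As the loss on a simple averaging task tends to zero, a residual state must diverge in norm, and the output must become arbitrarily sensitive to rounding such states. The same holds for every nonconstant polynomial target, and whether attention is softmax, gated or ReLU. The norm of the first token must likewise diverge in any model that turns it into a content-independent anchor. For piecewise polynomial blocks, we show that the growth is polynomial in the inverse error, with an exponent that does not depend on the width. Removing the normalization, or learning a scaling in front of it, removes the need for outliers in the residual stream.

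## 1 Introduction

The residual stream of a trained Transformer contains a few extremely large values. Some sit on the first token and are called *massive activations* (M. Sun et al., 2024). Others occupy fixed coordinates of most tokens and are called *residual sinks* (Qiu et al., 2026). They are a main obstacle to low-precision inference (Dettmers et al., 2022), yet deleting them severely damages the model.

Why are they there? One view attributes them to training or to incidental design choices, since they can often be suppressed at little cost (Kaul et al., 2024; S. Sun et al., 2026). Another holds that they perform a function (Qiu et al., 2026). Vemula (2026) surveys both positions and identifies the choice between "incidental" and "necessary" as the open question. Experiments cannot establish necessity, which is a statement about all weights.

Ran-Milo (2026) answered the corresponding question for attention sinks. His idea is to find a simple task that conflicts with a normalization, show that every accurate solution displays the anomaly, and then change the normalization to make it disappear. That work treats the softmax, in single-head models that have no residual stream. We apply the idea to the other normalization in a Transformer, RMSNorm.

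We study two tasks. The first is Ran-Milo's *trigger-conditional averaging*, which requires reading the magnitude of a token. The second is *anchoring*, which requires forgetting a token. Both conflict with the fact that a pre-norm block sees only a bounded function of its input.

The difficulty is that the weights are unrestricted. A model can hide a signal at a tiny scale and amplify it later, without ever enlarging its residual stream. Compactness arguments therefore do not apply. We handle all scales at once by running the model over the field of transseries.

Our contributions are the following.

1. In every fixed pre-norm architecture, accurate averaging forces outliers, and these outliers amplify rounding errors (Theorem 1).
2. Accurate anchoring forces an outlier on the first token (Theorem 2).
3. For piecewise polynomial blocks, outliers grow at a polynomial rate whose exponent is independent of the width (Theorem 3).
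4. This exponent must decay with depth, and a small change to the normalization removes the necessity altogether (Theorem 4).

## 2 Outliers Empirically Enable Rescaling and Anchoring in Real Models

Qiu et al. (2026) observe that models multiply residual-sink coordinates by very small gains immediately after RMSNorm. They conclude that these coordinates act through the denominator, where they rescale the other features. Residual sinks survive when softmax is replaced by linear attention. They shrink when a learned scaling, called *PreAffine*, is placed before RMSNorm. Theorems 1 and 4 show the same two patterns.

S. Sun et al. (2026) report that over 98% of vocabulary items acquire massive activations when placed first in a sequence. After normalization, these states are almost the same vector whatever the token was, so attention heads can use them as a fixed anchor. Theorem 2 shows that no other mechanism produces an arbitrarily accurate anchor at a fixed model size.

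Appendix F discusses further related work.

## 3 Theory and Results

### 3.1 Notation and Setup

Tokens have dimension $n\ge4$, sequences have length $L\ge2$, and the residual stream has dimension $d\ge n$. We write $e_k$ for the standard basis vectors and $\|\cdot\|$ for the Euclidean norm. The norm of a family of vectors is the largest norm of a member.

### 3.2 Task Definition

#### 3.2.1 Input Distribution

In the **averaging task**, the first token is $x^{(1)}=e_1$, called BOS. A trigger position $j$ is uniform on $\{2,\dots,L\}$. The first three coordinates are $(0,1,0)$ for the trigger and $(0,0,1)$ for the other non-BOS tokens. The remaining *content coordinates* of the non-BOS tokens are independent and uniform on $[-1,1]$. The *content positions* are $2,\dots,L$.

In the **anchoring task** there is no BOS, and $x^{(1)}$ is uniform on $[-1,1]^n$. By causality the later tokens are irrelevant, so the only content position is $1$.

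#### 3.2.2 Target Output

For averaging, the target is $y^{(j)}=\frac1{j-1}\sum_{k=2}^jx^{(k)}$, and $y^{(i)}=0$ for $i\ne j$. For anchoring, the last normalized state $u_D^{(1)}$ of the first token should equal a fixed vector $w$ with $\|w\|\le1$. The model may choose $w$, so we count it among the parameters.

#### 3.2.3 Loss Function

The *error* on an input is $\|f(x)-y\|$ for averaging and $\|u_D^{(1)}-w\|$ for anchoring. The loss $\mathcal L(f)$ is the expected error. Our lower bounds therefore also hold for the worst-case loss.

### 3.3 Task Motivation and Justification

The two tasks isolate the two roles described in Section 2. Averaging is only an example. Our proof uses just the fact that some target coordinate is a nonconstant polynomial in the content. This also covers copying, summation and a gradient step for in-context linear regression.

Norms are meaningful only relative to a unit, so we embed the input isometrically. A state of norm $M$ is then large compared with the content that entered the stream.

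### 3.4 Model Architecture

Let $\mathcal N(h)=h/\sqrt{\|h\|^2+\epsilon}$, where $\epsilon\in[0,1]$ is fixed and $\mathcal N(0)=0$. Gains applied after $\mathcal N$ are absorbed into the next block. A model with $D\ge1$ blocks computes

$$
\begin{aligned}
h_0^{(i)}&=(x^{(i)},0)+p^{(i)}, & u_\ell^{(i)}&=\mathcal N(h_\ell^{(i)}),\\
h_{\ell+1}^{(i)}&=h_\ell^{(i)}+F_\ell^{(i)}\big(u_\ell^{(1)},\dots,u_\ell^{(i)}\big),\qquad & f(x)^{(i)}&=Wu_D^{(i)}+b .
\end{aligned}
$$

**Blocks.** Each $F_\ell^{(i)}$ is a finite circuit applied to its arguments, to learned parameters and to real constants. Its gates are addition, multiplication, $\exp$, softmax and the step function $\mathbb 1\{a>0\}$. This includes:

- multi-head softmax, gated, sigmoid, linear and ReLU attention, with RoPE, ALiBi or learned sinks;
- ReLU, SwiGLU and tanh-form GELU MLPs;
- top-$k$ softmax mixtures of experts.

An *architecture* fixes $n,L,d,D,\epsilon$ and the circuits. A *model* adds parameters $\theta$, which include $p^{(i)},W,b$ and may be arbitrary real numbers.

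**Outliers.** Let $\mathrm{Peak}(x)$ be the largest $\|h_\ell^{(i)}\|$ over $0\le \ell\le D$ and content positions $i$.

A large norm alone could be harmless, so we also measure the effect of rounding large states. Given vectors $\zeta=(\zeta_\ell^{(i)})$, define $f_{M,\zeta}(x)$ by running the model with

$$u_\ell^{(i)}=\mathcal N(h_\ell^{(i)})+\zeta_\ell^{(i)}$$

whenever $i$ is a content position and $\|h_\ell^{(i)}\|>M$ in that run. All other steps are unchanged. We say that $f$ has an **$(M,K)$-outlier** on $x$ if some $\zeta$ with $\|\zeta\|\le1/K$ satisfies

$$\|f_{M,\zeta}(x)-f(x)\|>K\|\zeta\|.$$

This implies $\mathrm{Peak}(x)>M$, since otherwise no perturbation is ever applied.

### 3.5 Main Result

**Theorem 1 (Outlier Necessity for Averaging).** *For every architecture and all $M,K,\delta>0$, there is $\eta>0$ with the following property. Every model with averaging loss at most $\eta$ has an $(M,K)$-outlier with probability at least $1-\delta$. The same holds for any target that, for each $j$, has a coordinate equal to a nonconstant polynomial in the content.*

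*Proof sketch (full proof in Appendix A).* Suppose that outlier-free models reach arbitrarily small error. Then one model with transseries weights has infinitesimal error along a segment of inputs, parametrized by a real number $t$. Its weights may be infinite or infinitesimal, but the real coefficients of its activations are built from only a few operations. Every function of $t$ built from these operations has an analytic continuation that is bounded at $t=\infty$. The constant coefficient of the output must equal the target. The target is a nonconstant polynomial in $t$, which has no such continuation. ∎

**Theorem 2 (Outlier Necessity for Anchoring).** *For every architecture and all $M,\delta>0$, there is $\eta>0$ such that every model with anchoring loss at most $\eta$ satisfies $\max_\ell\|h_\ell^{(1)}\|>M$ with probability at least $1-\delta$.*

*Proof sketch (full proof in Appendix B).* A model that keeps its states bounded must subtract the content from the stream. It must therefore compute the content, which the previous argument rules out. ∎

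For a rate, call a block *$s$-piecewise cubic* if the following holds at the first content position, for all parameter values. There are $s\ge1$ polynomials of degree at most $3$ in the normalized state at that position. On each of their sign patterns, the block is a polynomial map of degree at most $3$.

Examples are ReLU, squared-ReLU and ReGLU MLPs with $s$ neurons, and linear or ReLU attention with $s/2$ heads. In the anchoring task softmax attention also qualifies, because it is affine at position $1$.

**Theorem 3 (Polynomial Growth).** *There is an absolute constant $c$ such that the following holds in both tasks. Let $\epsilon>0$, let all blocks be $s$-piecewise cubic, and let $M\ge1$ and $0<\eta\le1$. Suppose that with probability at least $\delta$ (conditional on $j=2$ for averaging) the error is at most $\eta$ and $\mathrm{Peak}(x)\le M$. Then*

$$M\ \ge\ \frac{\gamma\,\delta}{d\,s^{D}}\;\eta^{-\gamma},\qquad \gamma=2^{-cD^2}.$$

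*Proof sketch (full proof in Appendix C).* Following Ran-Milo, we pass to the shortest prefix. Along a line of inputs, every activation is piecewise algebraic, of degree $2^{O(D)}$ regardless of the width. Such functions grow at a controlled rate along a suitable complex path. An error that is tiny on the real segment is therefore still small far away, where the model has saturated and cannot match the target. ∎

**Theorem 4 (Solutions With and Without Outliers).** *Let $d=3n+1$ and $M\ge2\sqrt n$.*

*(a) For every $D\ge1$, some model with $D-1$ ReLU MLPs and one attention head, softmax or ReLU, has $\mathrm{Peak}\le2M$ and averaging error at most $6\sqrt n\,(\sqrt n/M)^{2\cdot3^{D-1}}$ on every input. Some model has $\mathrm{Peak}\le2M$ and anchoring error at most $\sqrt{n+1}/M$.*

*(b) Replace $\mathcal N$ by the identity, or by $h\mapsto\mathcal N(Sh)$ with a learned diagonal matrix $S$. Then one-block models reach arbitrarily small loss in both tasks with $\mathrm{Peak}\le\sqrt{2n+1}$.*

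*Proof sketch (full proof in Appendix D).* One large constant coordinate makes $\mathcal N$ almost linear. Each extra block cubes the remaining distortion. A learned scaling supplies the large coordinate without storing it in the stream. ∎

## 4 Conclusions and Practical Implications

Residual outliers are functionally necessary in the sense established for attention sinks by Ran-Milo (2026). On certain simple tasks, every sufficiently accurate model of a given architecture has them, however it was trained.

The two necessities have different causes. On the averaging task, ReLU attention removes the need for an attention sink but leaves the need for an outlier. Gating, learned sinks and new optimizers leave it as well. A learned scaling before RMSNorm does remove it from the stream, by moving the large number into a parameter.

## 5 Limitations

Our theorems concern high accuracy on continuous inputs. They do not show that language modeling at present-day loss requires outliers, and we report no experiments.

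The thresholds in Theorems 1 and 2 are not explicit, and the exponent in Theorem 3 is very small. Part of this is unavoidable. By Theorem 4(a), depth $O(\log\log(1/\eta))$ and large weights achieve averaging error $\eta$ with bounded states. For averaging with piecewise cubic blocks, the best width-independent exponent lies between $2^{-O(D^2)}$ and $2^{-\Omega(D)}$. We do not close this gap.

Finally, we prove that a state has a large norm, and hence a large coordinate. We do not prove that only a few coordinates are large. No rotation-invariant argument can show this, and $\mathcal N$ commutes with rotations.

## Appendix A. Proof of Theorem 1

A condition is *definable* if it is a first-order formula in $+,\cdot,<,\exp$ and real constants. The forward pass of a fixed architecture is definable, and so is the perturbed pass.

We use four published facts. The first is due to Wilkie (1996), combined with uniform finiteness (van den Dries, 1998, Ch. 3). The others concern the ordered field $\mathbb T\supset\mathbb R$ of transseries (van den Dries et al., 1997, 2001; see Aschenbrenner et al., 2013, §1.2, for a summary).

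- **(F1)** For every definable family of subsets of $\mathbb R$, there is $B$ such that each member is a union of at most $B$ points and intervals.
- **(F2)** Elements of $\mathbb T$ are formal sums $\sum_{\mathfrak m}a_{\mathfrak m}\mathfrak m$ over an ordered multiplicative group of monomials, with countably many nonzero real coefficients. A nonzero element has a largest monomial, whose coefficient gives its sign. Real power series can be evaluated at infinitesimals, that is, at elements all of whose monomials are below $1$. In a product or in such an evaluation, each monomial receives finitely many contributions.
- **(F3)** Write $a=a_>+a^\circ+\iota$, where $a_>$ collects the monomials above $1$, $a^\circ\in\mathbb R$ is the *constant term*, and $\iota$ is infinitesimal. Then $\exp(a_>)$ is a monomial, and $\exp(a)=\exp(a_>)\,e^{a^\circ}\sum_k\iota^k/k!$.
- **(F4)** A definable statement holds in $\mathbb R$ if and only if it holds in $\mathbb T$.

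We call $a$ *finite* if $a_>=0$. On finite elements, $a\mapsto a^\circ$ is an order-preserving ring homomorphism. For a ring $A\subset\mathbb R$, let $\mathbb T_A$ be the set of transseries whose coefficients all lie in $A$. The lemmas used below are proved in Appendix E.

**Step 1: Setup and contradiction assumption.** Suppose the theorem fails for some $M,K,\delta$. For each $k$, there is then a model with loss at most $k^{-2}$ that has no $(M,K)$-outlier with probability greater than $\delta$. By Markov's inequality, its error exceeds $1/k$ with probability at most $1/k$.

Hence there is a trigger position $j$ such that, for infinitely many $k$, the following has probability at least $\delta/2$ given $j$: the error is at most $1/k$ and there is no $(M,K)$-outlier. Fix this $j$.

Let $z\in[-1,1]^m$ list all content coordinates. Let $y_*(z)$ be a target coordinate that is a nonconstant polynomial, and let $f_*$ be the corresponding output. For averaging, take coordinate $4$ at position $j$. Let $G(\theta,z,\eta)$ be the definable condition

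$$|f_*-y_*|\le\eta,\quad\text{and}\quad\|f_{M,\zeta}-f\|\le K\|\zeta\|\ \text{ for all }\|\zeta\|\le1/K.$$

For every $\eta>0$, some $\theta$ satisfies $G$ on a set of $z$ of probability at least $\delta/2$.

**Step 2: Passing to one model.** Choose $\nu\in\mathbb R^m$ at which the top-degree part of $y_*$ is nonzero, and whose component at each content position is nonzero. Lemma 1 gives a real $T_0>0$, an infinitesimal $\eta$, parameters $\theta$ over $\mathbb T$ and a finite $z\in\mathbb T^m$. For these, $G(\theta,z+t\nu,\eta)$ holds for all real $t\in[0,T_0]$.

**Step 3: Choosing the input.** By causality, the normalized BOS states depend only on $\theta$. Let $C\subset\mathbb R$ be the field generated by:

- the coefficients of these states, of $\theta$, of $z$ and of the polynomial $y_*$;
- the entries of $\nu$, the circuit constants and $\epsilon$.

By (F2), $C$ is countable. The polynomial $q(X)=y_*(z^\circ+X\nu)$ lies in $C[X]$ and is nonconstant. By Lemma 2, we can choose a real $t\in[0,T_0]$ whose ring $A=A_t$ contains neither $t$ nor $q(t)$.

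**Step 4: Running the model.** We run the model on the input $z+t\nu$, choosing $\zeta$ layer by layer. At each content position we maintain

$$h_\ell^{(i)}\in tv_i+\mathbb T_A^d,\qquad u_\ell^{(i)}\in\mathbb T_A^d,$$

where $v_i\in C^d\setminus\{0\}$ is the embedded component of $\nu$ at position $i$. The first inclusion holds for $\ell=0$. Suppose it holds for $\ell$.

- If $h_\ell^{(i)}$ is finite, set $\zeta_\ell^{(i)}=0$. Lemma 3(b) gives $u_\ell^{(i)}\in\mathbb T_A^d$.
- Otherwise $\|h_\ell^{(i)}\|>M$, so the perturbation is applied. By Lemma 3(c), an infinitesimal $\zeta_\ell^{(i)}$ makes $u_\ell^{(i)}\in A^d$.

The normalized BOS states also lie in $\mathbb T_A^d$. By Lemma 3(a), so do the block outputs. This proves the first inclusion for $\ell+1$.

**Step 5: Deriving a contradiction.** The perturbed output has coordinates in $\mathbb T_A$. Since $\|\zeta\|$ is infinitesimal, it is at most $1/K$. So $G$ shows that the distinguished coordinate of the perturbed output differs from $y_*(z+t\nu)$ by at most $\eta+K\|\zeta\|$, which is infinitesimal. Taking constant terms gives $q(t)\in A$, contradicting Step 3. ∎

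**Other normalizations.** The proof also applies to LayerNorm. One uses Lemma 3 on the centered state, and the centered $v_i$ is nonzero.

It also allows extra normalizations inside blocks, such as QK-norm, if they have a stabilizer $\epsilon'>0$ and their inputs count as states. Put $\sqrt{\epsilon'}$ in $C$. For a finite input $g$ over $\mathbb T_A$, rule (R3) of Lemma 2 applied to $(g^\circ,\sqrt{\epsilon'})$ gives $(\|g^\circ\|^2+\epsilon')^{-1/2}\in A$. The proofs of Lemma 3(b) and (c) then go through with $v=0$. Such layers can therefore only relocate the outlier.

## Appendix B. Proof of Theorem 2

Suppose the theorem fails. Every $w$ satisfies $2w_k^2\le\|w\|^2$ for some $k\in\{1,2\}$. Arguing as in Step 1 above, we can fix $k$ so that for every $\eta>0$ some model satisfies

$$\|u_D^{(1)}-w\|\le\eta,\qquad \mathrm{Peak}\le M,\qquad 2w_k^2\le\|w\|^2\le1$$

with probability at least $\delta/2$. Apply Lemma 1 to this condition with $\nu=e_k$. Let $C$ be generated by the coefficients of $\theta$ (including $w$) and of $z$, by the circuit constants and by $\epsilon$. By Lemma 2, choose $t\in[0,T_0]$ with $t\notin A=A_t$.

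All states are finite. By induction, Lemma 3(a) and (b) give $h_D^{(1)}=te_k+g$ with $g\in\mathbb T_A^d$. Since $\eta$ is infinitesimal, Lemma 3(b) also gives

$$w^\circ=\rho\,(te_k+g^\circ)\ne0\qquad\text{for some real }\rho>0.$$

As $2(w_k^\circ)^2\le\|w^\circ\|^2$, some $r\ne k$ has $w_r^\circ\ne0$. Comparing coordinates $k$ and $r$ yields

$$t=g_r^\circ\,w_k^\circ/w_r^\circ-g_k^\circ .$$

The ratio $w_k^\circ/w_r^\circ$ lies in the field $C$. Hence $t\in A$, a contradiction. ∎

## Appendix C. Proof of Theorem 3

**Step 1: Restricting to a line.** We follow only the first content position. For averaging, let $e=e_4$ and $\varphi=(Wu_D+b)_4-t$. For anchoring, choose $k\in\{1,2\}$ with $|w_k|\le1/\sqrt2$, and let $e=e_k$ and $\varphi=(u_D)_k-w_k$. In both cases $t$ is the input coordinate along $e$.

By Fubini's theorem, we can fix the other input coordinates so that

$$|\varphi(t)|\le\eta,\qquad\|h_\ell(t)\|\le M\quad(0\le\ell\le D)$$

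on a set $E\subset[-1,1]$ of measure at least $2\delta$. Put $g_\ell=h_\ell-te$. Then $g_0$ is constant, and $\|g_\ell\|\le2M$ on $E$.

**Step 2: Bounding degrees.** Choose one polynomial piece $P_\ell$ of each block. Consider the resulting *frozen* recursion

$$r_\ell=\sqrt{h_\ell\cdot h_\ell+\epsilon},\qquad u_\ell=h_\ell/r_\ell,\qquad h_{\ell+1}=h_\ell+P_\ell(u_\ell),$$

where the dot product is bilinear. Since $\epsilon>0$, these functions are analytic on $\mathbb R$. They lie in the function field $\mathbb F=\mathbb C(t,r_0,\dots,r_D)$, which has degree at most $2^{D+1}$ over $\mathbb C(t)$.

For nonconstant $\psi\in\mathbb F$, the zero divisor and the pole divisor both have degree $[\mathbb F:\mathbb C(\psi)]$ (Stichtenoth, 2009, Thm. 1.4.11). Let $Q_0$ be the pole divisor of $t$.

Suppose $Q_\ell$ bounds the poles of $t$ and of the coordinates of $h_\ell$. Then it bounds the poles of $r_\ell$, so the zero divisor $Z_\ell$ of $r_\ell$ has degree at most $\deg Q_\ell$. Set $Q_{\ell+1}=3(Q_\ell+Z_\ell)$. This bounds the poles of $r_\ell^2$, of every polynomial of degree at most $3$ in $u_\ell$, and of $h_{\ell+1}$. Moreover $\deg Q_{\ell+1}\le6\deg Q_\ell$.

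All these functions, as well as $\varphi$ and the coordinates of $g_\ell$, thus have at most $\Delta=12^{D+1}$ poles. Each nonzero one, say $\psi$, satisfies an irreducible equation

$$\sum_{k=0}^{\Delta}a_k(t)\,\psi^k=0,\qquad a_k\in\mathbb C[t],\quad\deg a_k\le\Delta,\quad a_0\ne0.\tag{1}$$

Indeed, the degree in $\psi$ is at most $[\mathbb F:\mathbb C(t)]$. For nonconstant $\psi$, the degree in $t$ is at most $[\mathbb F:\mathbb C(\psi)]$. Every zero of $\psi$ is a root of $a_0$, so $\psi$ has at most $\Delta$ real zeros.

**Step 3: Choosing a piece and a path.** Given the sign patterns of the earlier blocks, each of the $s$ tests of the next block vanishes identically or has at most $\Delta$ zeros. So the tests show at most $2s\Delta+1$ patterns along the line. It follows that one frozen recursion agrees with the model on a set $E'\subset E$ of measure at least $\mu=2\delta(3s\Delta)^{-D}$. Fix this recursion.

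Take equation (1) for each nonzero function among $\varphi$, the $r_\ell^2$ and the coordinates of the $g_\ell$. Let $\Omega\subset\mathbb C$ consist of all roots of their nonzero coefficients $a_k$. Then

$$|\Omega|\le N:=(d+2)(D+1)(\Delta+1)\Delta .$$

Set $\sigma=\mu/(4N)$. Since $2\sigma N<\mu$, some $t_*\in E'$ is at distance at least $\sigma$ from the real part of every point of $\Omega$. The vertical ray going up from $t_*$ therefore stays at distance at least $\sigma$ from $\Omega$.

The recursion continues analytically along this ray, by induction on $\ell$. The continuation of $r_\ell^2$ still satisfies (1), so it does not vanish there, and its square root continues too.

For $R\ge2$, choose a circle about $0$ with radius in $[R,2R]$ and at distance at least $\sigma$ from $\Omega$. This is possible because $2\sigma N\le1$. Let $\Gamma_R$ be the union of this circle and the part of the ray inside it.

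For $t,t'\in\Gamma_R$ and $\omega\in\Omega$, we have $|t-\omega|\le(5R/\sigma)|t'-\omega|$. So each nonzero $|a_k|$ varies on $\Gamma_R$ by a factor of at most $(5R/\sigma)^\Delta$. By Lemma 4, any continuous solution $\psi$ on $\Gamma_R$ of one of these equations satisfies

$$\max_{\Gamma_R}|\psi|\le(10R/\sigma)^\kappa\,|\psi(t_*)|,\qquad\kappa=2\Delta^3.\tag{2}$$

The zero function satisfies (2) trivially.

**Step 4: The model saturates.** Call a function on the ray *regular beyond $R$* if, for $|t|\ge R$, it agrees with a function holomorphic on $\{|t|\ge R\}\cup\{\infty\}$. Define

$$R_0=8M,\qquad R_{\ell+1}=8M(10R_\ell/\sigma)^\kappa .$$

We claim that $g_\ell$ is regular beyond $R_\ell$, and that its extension has norm at most $R_\ell/4$ there. This holds for the constant $g_0$.

Assume the claim for $\ell$. For $|t|\ge R_\ell$,

$$\Big|\frac{r_\ell^2}{t^2}-1\Big|=\Big|\frac{2e\cdot g_\ell}{t}+\frac{g_\ell\cdot g_\ell+\epsilon}{t^2}\Big|\le\frac12+\frac1{16}+\frac1{64}<1 .$$

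On this part of the ray, $r_\ell/t$ is therefore the principal square root of $r_\ell^2/t^2$, up to a fixed sign. Hence $u_\ell=(e+g_\ell/t)/(r_\ell/t)$ is regular beyond $R_\ell$, with $u_\ell(\infty)=\pm e$. So $g_{\ell+1}=g_\ell+P_\ell(u_\ell)$ is regular beyond $R_\ell$ as well.

By the identity theorem, the extended coordinates of $g_{\ell+1}$ still satisfy their equations. Applying (2) to each coordinate bounds $\|g_{\ell+1}\|$ by $2M(10R_\ell/\sigma)^\kappa=R_{\ell+1}/4$ on the circle of $\Gamma_{R_\ell}$. The maximum principle extends this bound to the exterior of the circle. Since $R_{\ell+1}\ge2R_\ell$, the claim follows.

The same argument at $\ell=D$ shows that $u_D$ is regular beyond $R_D$, with $u_D(\infty)=\pm e$.

**Step 5: Comparing with the target.** For averaging, $\varphi/t$ is regular beyond $R_D$ and equals $-1$ at infinity. For anchoring, $\varphi$ is regular beyond $R_D$ and $|\varphi(\infty)|\ge1-1/\sqrt2$. In both cases, the maximum principle gives $\max|\varphi|\ge1/4$ on the circle of $\Gamma_{R_D}$.

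Put $X_\ell=10R_\ell/\sigma$. Then $X_0=80M/\sigma\ge4$ and $X_{\ell+1}=X_0X_\ell^\kappa\le X_\ell^{\kappa+1}$. By (2),

$$\frac1\eta\le4X_D^\kappa\le X_0^{(\kappa+1)^{D+1}},\qquad\text{so}\qquad M\ge\frac\sigma{80}\,\eta^{-1/(\kappa+1)^{D+1}} .$$

Finally, $(\kappa+1)^{D+1}=2^{O(D^2)}$ and $\sigma\ge2^{-O(D^2)}\delta/(d\,s^D)$, with absolute implied constants. ∎

## Appendix D. Proof of Theorem 4

**Parameters.** Take $p^{(i)}=Me_d$. Write a state as $h=(a,b,c,M)$ with $a,b,c\in\mathbb R^n$. Initially $a=x$ and $b=c=0$, where $\|x\|\le\sqrt n$. Set

$$q=\sqrt n/M\le\tfrac12,\qquad E=3^{D-1},\qquad\tau=q^{E-1}.$$

We have $\sqrt{M^2+\epsilon}\,\mathcal N(h)=\lambda h$, where the scalar $\lambda$ satisfies

$$0\le1-\lambda\le\frac{\|a\|^2+\|b\|^2+\|c\|^2}{2M^2}.\tag{3}$$

A block can therefore read $\lambda h$ linearly.

**The MLP blocks.** Each of the first $D-1$ blocks adds $(-\lambda a,\tau\lambda a,0,0)$. This is linear in $\mathcal N(h)$, so a ReLU MLP computes it. Throughout, $a+b/\tau=x$ and $a\in[0,1]\,x$. Hence $\|b\|\le\tau\sqrt n=Mq^E$.

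After $\ell\le D-1$ blocks we have $\|a\|\le Mq^{3^\ell}$. This is true for $\ell=0$. If it is true for $\ell$, then by (3) the next block multiplies $a$ by at most $\frac12(q^{2\cdot3^\ell}+q^{2E})\le q^{2\cdot3^\ell}$.

**The attention block.** At position $i$, the head reads $z^{(i)}=\lambda_i(a+b/\tau)=\lambda_ix^{(i)}$. Its value vector is $z^{(i)}$ with the first coordinate set to zero.

- For ReLU attention, we use the scores $z_2^{(i)}(z_2^{(k)}+z_3^{(k)})$ and the divisor $\max\{i-1,1\}$, as in Ran-Milo (2026). The output is $\frac1{j-1}\sum_{k=2}^j\lambda_j\lambda_k^2x^{(k)}$ at the trigger and zero elsewhere.
- For softmax, we use the logits $\beta(z_3^{(i)}-z_2^{(i)})z_1^{(k)}$. By (3), every $\lambda_i\ge1/2$. As $\beta\to\infty$, the output tends uniformly to $\frac1{j-1}\sum_{k=2}^j\lambda_kx^{(k)}$ at the trigger and to zero elsewhere.

In both cases the output has norm at most $\sqrt n$. The block writes $\tau$ times this output to $c$, and the readout returns $\lambda c/\tau$.

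**Verifying the output.** In the last two normalizations, $\|a\|,\|b\|,\|c\|\le Mq^E$, so $1-\lambda\le\frac32q^{2E}$. With ReLU attention, each term of the average is multiplied by four such factors. The error is thus at most $6\sqrt n\,q^{2E}$. With softmax there are two factors, so a large finite $\beta$ gives the same bound. Every state has squared norm at most $M^2+3n\le4M^2$.

For anchoring, take zero blocks and $w=e_d$. The error is at most $\sqrt{n+\epsilon}/M$. This proves (a).

**Changing the normalization.** Take $D=1$, $p^{(i)}=e_d$ and $S=\mathrm{diag}(1,\dots,1,M)$. The outputs are those of part (a), but the states have norm at most $\sqrt{2n+1}$. Now let $M\to\infty$.

If instead $\mathcal N$ is the identity, the same attention head works with $\lambda=1$. For anchoring, one linear block subtracts $x$. ∎

## Appendix E. Lemmas

**Lemma 1.** *Let $G(\theta,z,\eta)$ be definable, let $\nu\in\mathbb R^m\setminus\{0\}$, and let $\delta>0$. Suppose that for every real $\eta>0$, some real $\theta$ satisfies $G$ for at least a $\delta$ fraction of $z\in[-1,1]^m$. Then there are a real $T_0>0$, an infinitesimal $\eta>0$, a tuple $\theta$ over $\mathbb T$ and a finite $z\in\mathbb T^m$ such that $G(\theta,z+t\nu,\eta)$ holds for all $t\in[0,T_0]$.*

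*Proof.* Add the condition $z\in[-1,1]^m$ to $G$. Fix a real $\eta$ and its $\theta$. By Fubini's theorem, for some $z$ the set $\{t:G(\theta,z+t\nu,\eta)\}$ has measure at least $c_0$, where $c_0>0$ depends only on $\delta,m,\nu$. By (F1), this set has at most $B$ components, with $B$ independent of $\theta,z,\eta$. So it contains a closed interval of length $T_0=c_0/(2B)$. Shifting $z$, we obtain in $\mathbb R$ the statement

$$\forall\eta>0\ \ \exists\theta,z\ \ \forall t\in[0,T_0]:\quad G(\theta,z+t\nu,\eta).$$

By (F4) it holds in $\mathbb T$, where we take $\eta$ infinitesimal. The point $z$ lies in the cube, so it is finite. ∎

**Lemma 2.** *Let $C\subset\mathbb R$ be a countable field. For $t\in\mathbb R$, let $A_t$ be the smallest ring $A$ with $C\subset A\subset\mathbb R$ that obeys the following rules.*

- *(R1) If $a\in A$, then $e^a\in A$.*
- *(R2) If $a_1,\dots,a_k\in A$, then $(e^{a_1}+\dots+e^{a_k})^{-1}\in A$.*
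- *(R3) If $g\in A^k\setminus\{0\}$, then $g/\|g\|\in A^k$.*
- *(R4) If $g\in A^d$, $v\in C^d\setminus\{0\}$ and $tv+g\ne0$, then $\rho=(\|tv+g\|^2+\epsilon)^{-1/2}$ and $t\rho$ lie in $A$.*

*For all but countably many $t$, no nonconstant $q\in C[X]$ has $q(t)\in A_t$.*

*Proof.* Every element of $A_t$ is the result of a finite program that starts from elements of $C$ and applies ring operations and (R1)–(R4). There are countably many programs. Each is legal on an open set of $t$, where its result $\varphi(t)$ is real analytic.

Discard the isolated zeros of $\varphi-q$, for every program and every $q\in C[X]$. This removes a countable set. Suppose that a remaining point $t_0$ satisfies $\varphi(t_0)=q(t_0)$ with $q$ nonconstant. Then $\varphi=q$ near $t_0$.

We claim that there is a path in $\mathbb C$ from $t_0$ to some real $T>0$ with two properties. All intermediate results of the program continue analytically along it. Their terminal germs are power series in $1/t$ with *real* coefficients, convergent for $|t|>T/2$. The claim finishes the proof, because $q$ continues to itself and is not such a series.

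We prove the claim by induction along the program. Constants, ring operations and (R1) preserve it. Each remaining rule inverts, or takes the inverse square root of, one function $Q$. This function continues along the current path, and it is not identically zero because $Q(t_0)>0$. Its terminal germ has real coefficients and the following form, with $c_0>0$.

| Rule | $Q$ | Terminal germ |
|---|---|---|
| (R2) | $\sum_i e^{a_i}$ | $c_0+O(1/t)$ |
| (R3) | $\sum_i g_i^2$ | $t^{-2r}(c_0+O(1/t))$ |
| (R4) | $\sum_i(tv_i+g_i)^2+\epsilon$ | $t^{2}(c_0+O(1/t))$ |

In (R3), $r$ is the least order of vanishing of the $g_i$ at infinity. In (R2) and (R3), $c_0$ is positive because the earlier coefficients are real. In (R4), $c_0=\|v\|^2$.

Extend the path along the real axis until this germ has no zeros in $|t|>T/2$. Cover the path by a finite chain of discs on which the earlier results are holomorphic. The zeros of $Q$ in these discs are isolated. We can therefore move the path slightly to avoid them, without changing its endpoints or the earlier terminal germs.

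Now $1/Q$ and $Q^{-1/2}$ continue along the path, and the latter ends at one of its two branches. The new results are $1/Q$ in (R2), the functions $g_iQ^{-1/2}$ in (R3), and $Q^{-1/2}$ and $tQ^{-1/2}$ in (R4). By the table, on either branch each is a power series in $1/t$ with real coefficients, convergent for $|t|>T/2$. ∎

**Lemma 3.** *Let $A=A_t$ be as in Lemma 2, and suppose $t\notin A$. Let $h=tv+g$ with $v\in C^d\setminus\{0\}$ and $g\in\mathbb T_A^d$.*

*(a) $\mathbb T_A$ is closed under all gates of Section 3.4.*

*(b) If $h$ is finite, then $h^\circ\ne0$, $\mathcal N(h)\in\mathbb T_A^d$, and $\mathcal N(h)^\circ=\rho h^\circ$ for some real $\rho>0$.*

*(c) If $h$ is not finite, then $\mathcal N(h)$ differs from a vector in $A^d$ by an infinitesimal.*

*Proof.* (a) By (F2), $\mathbb T_A$ is a ring. Since $\mathbb Q\subset A$, it contains the value of any power series with rational coefficients at any of its infinitesimals. Closure under $\exp$ now follows from (F3) and (R1). The step function returns $0$ or $1$.

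For softmax, consider the denominator $Z=\sum_i\exp(a_i)$. By (F3), the leading coefficient of $\exp(a_i)$ is $e^{a_i^\circ}>0$. So the leading coefficient $c_0$ of $Z$ is a nonempty sum of such numbers, and $1/c_0\in A$ by (R2). Thus $Z=c_0\mathfrak m(1+\iota)$ for a monomial $\mathfrak m$ and an infinitesimal $\iota\in\mathbb T_A$. The geometric series gives $1/Z\in\mathbb T_A$.

(b) Write $h=h^\circ+\iota$, where $h^\circ=tv+g^\circ$ and $\iota\in\mathbb T_A^d$ is infinitesimal. If $h^\circ=0$, then any $k$ with $v_k\ne0$ gives $t=-g_k^\circ/v_k\in A$. Hence $h^\circ\ne0$.

By (R4), $\rho=(\|h^\circ\|^2+\epsilon)^{-1/2}$ lies in $A$, and $\rho h^\circ=(t\rho)v+\rho g^\circ$ lies in $A^d$. Now

$$\mathcal N(h)=(\rho h^\circ+\rho\iota)\,\big(1+2\rho\langle\rho h^\circ,\iota\rangle+\rho^2\|\iota\|^2\big)^{-1/2}.$$

The binomial series gives both remaining assertions.

(c) Let $\mathfrak m>1$ be the largest monomial occurring in $h$. The term $tv$ contributes only to the monomial $1$, so the coefficient vector $g_{\mathfrak m}$ of $\mathfrak m$ lies in $A^d\setminus\{0\}$. Divide the numerator and denominator of $\mathcal N(h)$ by $\mathfrak m$. This shows that $\mathcal N(h)-g_{\mathfrak m}/\|g_{\mathfrak m}\|$ is infinitesimal, and (R3) applies. ∎

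**Lemma 4.** *Let $\psi$ be continuous on a compact connected set $\Gamma\subset\mathbb C$. Suppose that $\sum_{k=0}^\Delta a_k\psi^k=0$ on $\Gamma$, for polynomials $a_k$ with $a_0\ne0$. Suppose also that every nonzero $a_k$ has no root on $\Gamma$ and satisfies $\max_\Gamma|a_k|\le\Lambda\min_\Gamma|a_k|$. Then*

$$\max_\Gamma|\psi|\le(\Delta\Lambda)^{\Delta(\Delta+1)}\min_\Gamma|\psi| .$$

*Proof.* Since $a_0$ has no root on $\Gamma$, neither does $\psi$. At each point the terms sum to zero, so the two largest in modulus are within a factor $\Delta$ of each other. If their indices are $i<k$, then

$$\big|(k-i)\log|\psi|-\log|a_i/a_k|\big|\le\log\Delta .$$

On $\Gamma$, the function $\log|a_i/a_k|$ varies by at most $2\log\Lambda$. So the values of $\log|\psi|$ lie in a union of at most $\Delta(\Delta+1)/2$ intervals, each of length at most $2\log(\Delta\Lambda)$. These values form a connected set, whose length is at most the total length of the intervals. ∎

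## Appendix F. Related Work

**Necessity results.** The closest work is Ran-Milo (2026). We take from it the averaging task, the form of the necessity statements, the reduction to short prefixes and the ReLU head of Appendix D. Súkeník et al. (2026) and Fesser et al. (2026) further analyze when attention needs a sink.

Shaffy et al. (2026) prove tight bounds on the *parameter* norms needed for counting with one attention layer, under several placements of LayerNorm. Their model has no MLP or residual connection. Our bounds concern activations, hold at every depth, and allow arbitrarily large parameters.

**Theory of residual outliers.** Qiu et al. (2026) prove that an outlier can rescale the other features through RMSNorm. Chen et al. (2026) prove that a large norm attenuates gradients. Both results describe what an outlier can do once it is present. We know of no earlier proof that every accurate solution of a task must contain one. Using a large constant to bypass a normalization layer, as in Theorem 4, is a known device (see, for example, Akyürek et al., 2023).

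**Mathematical tools.** Petersen et al. (2021) show that fixed-size network classes are generally not closed, and that approaching a function outside the class forces the weights to diverge. This is why ruling out exact solutions would not prove Theorem 1.

The use of o-minimality for neural networks goes back to Macintyre and Sontag (1993). Van den Dries et al. (1997) used transseries expansions to prove non-definability results, and our coefficient argument is in that tradition. Lemma 4 is an elementary form of the Bernstein-type inequalities for algebraic functions studied by Roytwarf and Yomdin (1997).
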